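\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{Comparing Signals Under Rationing:\\ Common Priority, Shrinking Menus, and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When programs clear a matching market with probabilistic offers, a student's signal affects which offers she receives, and Blackwell's theorem fails. This paper asks what replaces it. Suppose that programs share one priority order and that a single lottery resolves a student's offers. I characterize the pairs of finite signals for which the first, together with any further information, is at least as good as the second in every market. The condition is Blackwell's, except that the first signal must be used on a menu that shrinks. It follows that a garbling never benefits the student if its likelihood ratios are at most the golden ratio, and no larger constant works for all priors. With independent lotteries, the best constant lies between $10/9$ and the golden ratio. In particular, common priority does not make full disclosure Pareto efficient. If priorities may differ, no two inequivalent signals are ranked the same way in all markets.
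\end{abstract}

\newpage
\section{Introduction}

A student who learns more about her preferences accepts offers at different rates. Programs that aim to fill their seats respond by changing her chance of admission. Better information therefore comes with a different choice set, and it may leave her worse off. Ho (2025) demonstrates this in a model where cutoffs clear the market in expectation and the marginal applicant receives a probabilistic offer.

Blackwell's theorem says that one signal is better than another in every decision problem exactly when the second is a garbling of the first. This paper asks the corresponding question for Ho's markets: \emph{when is one signal better than another for its holder in every market?}

If programs may rank students differently, the answer is that the two signals must be equivalent. I therefore concentrate on common priority. One might expect Blackwell's order to return there, because no student can affect those ranked above her. It does not. A lottery rations a student without regard to how much she wants the seat, and noise can stop her from using a scarce seat when she gains little from it. An example with two students shows that full disclosure can be Pareto dominated, contrary to Proposition 5.1 of Ho (2025).

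Nevertheless, many pairs of signals are ranked. Say that $\pi$ \emph{dominates} $\pi'$ if it is at least as good in every common-priority market, and that it does so \emph{robustly} if this remains true whatever the student learns in addition to $\pi$. The main result characterizes robust dominance for all finite signals when one lottery resolves all of a student's offers. Take any decision problem and remove its actions one at a time, in any order. Before removing each action, wait for a time equal to the probability that $\pi'$ selects it. Robust dominance holds if and only if the average value of $\pi$ on this shrinking menu is always at least the value of $\pi'$ on the full menu. This is in turn equivalent to the feasibility of finitely many linear systems.

The characterization yields a sharp constant. Suppose that $\pi'$ is a garbling of $\pi$, and that no output of the garbling is more than $R$ times as likely after one input as after another. If
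\[
R\le\varphi=\frac{1+\sqrt5}{2},
\]
then $\pi$ robustly dominates $\pi'$, whatever the prior and the numbers of states, realizations and programs. For every $R>\varphi$, some such garbling of full disclosure is a Pareto improvement in some market. When programs draw their lotteries independently, the counterexample remains valid, and a different argument proves the positive result for $R\le 10/9$.

The second part of the paper shows that a margin is needed even without the robustness requirement. Under the single lottery, a signal that sometimes rules out a state is dominated only by signals equivalent to it. Hence every strict refinement of a nontrivial partition hurts in some common-priority market. For binary garblings of full disclosure, of a partition, or of a binary signal, I give an exact test. For instance, with two equally likely states, full disclosure dominates an imperfect symmetric binary signal if and only if that signal is correct with probability at most $2/3$.

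\subsection{Related Literature}

The model and the existence of market-clearing cutoffs are due to Ho (2025), who builds on Azevedo and Leshno (2016). Ho's Corollary 5.1 compares Blackwell-ordered signals under the hypothesis that the better signal leads to more generous cutoffs. The conditions in this paper involve only the signals and the prior.

Two strands of research are related. The first studies information in matching. The closest paper is Dasgupta (2022), who shows that revealing true rankings is almost never welfare maximizing under standard ordinal mechanisms and proposes a signal that recommends objects. The idea that coarse information can bring preference intensities into an ordinal mechanism is already there. Bade (2015) and Harless and Manjunath (2018) study how the mechanism affects learning. Noda (2022), Escobar and Montes (2025), Artemov and Pan (2026), and Naghizadeh and Wang (2026) find that disclosing choice sets, capacities, priorities or lottery numbers can be harmful. These papers evaluate policies in given environments, whereas I look for comparisons that hold for all payoffs and capacities.

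The second strand compares information structures, following Blackwell (1953). That information can hurt in equilibrium goes back at least to Hirshleifer (1971). Orders for classes of games appear in P\k{e}ski (2008), Lehrer, Rosenberg and Shmaya (2010), and Bergemann and Morris (2016). Brooks, Frankel and Kamenica (2024) require comparisons to survive additional information. Their additional information accompanies both signals, while mine accompanies only the better one. I am not aware of an earlier characterization for menus determined by market clearing.

I use several known ideas. The one-student problem under a single lottery is the eating procedure of Bogomolnaia and Moulin (2001), which Che and Kojima (2010) identify with random priority in large markets. Surplus under random rationing of one good is a conditional mean, as in Bulow and Klemperer (2012). The bound on likelihood ratios is local differential privacy with parameter $\log R$ (Kasiviswanathan et al., 2011). The passage to linear systems is the usual separation argument for Blackwell's theorem.

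Section 2 sets up the model. Section 3 reduces common priority to a one-student problem and gives the example. Section 4 contains the characterization and the golden-ratio bound. Section 5 studies dominance without robustness, and then heterogeneous priorities. Section 6 lists what remains open. Proofs are in the appendices.

\section{Model}

A market has students $s_1,\dots,s_t$ and a finite set $P$ of programs. Program $p$ has an integer capacity $M_p\ge1$ and a strict priority over students. One program, the \emph{outside option}, has capacity greater than $t$. It may represent being unmatched.

\subsection{Signals and Garblings}

The state lies in a finite set $\Omega$ with $|\Omega|\ge2$, and the prior $\psi$ has full support. For $v\in\mathbb R^\Omega$ and a belief $\mu$, write $v(\mu)=\sum_\omega\mu(\omega)v(\omega)$. Each student has a payoff vector $u_p\in\mathbb R^\Omega$ for each program $p$.

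A signal $\pi$ has finitely many realizations $i$, each of positive probability, and likelihoods $\pi(i|\omega)$. When two signals $\pi$ and $\pi'$ are compared, their realizations are denoted by $i$ and $j$, their random posteriors by $\mu$ and $\nu$, and the distributions of these posteriors by $\tau$ and $\tau'$. They are \emph{equivalent} if $\tau=\tau'$. The value of a menu $A$ under $\pi$ is
\[
V_\pi(A)=\E\max_{p\in A}u_p(\mu).
\]

The signal $\pi'$ is a \emph{garbling} of $\pi$, and $\pi$ is \emph{at least as informative} as $\pi'$, if $\pi'(j|\omega)=\sum_i\pi(i|\omega)T(j|i)$ for a stochastic kernel $T$. In that case $V_\pi\ge V_{\pi'}$.

\begin{definition}
A garbling is \textbf{$R$-noisy} if $T(j|i)\le R\,T(j|i')$ for all $j,i,i'$.
\end{definition}

A smaller $R$ means more noise, and $R=1$ destroys all information. I merge realizations that induce the same posterior. This does not affect behavior, and it preserves $R$-noisiness.

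\subsection{Cutoffs and Lotteries}

A cutoff is a vector $b\in[0,t]^P$. The student ranked $r$th at $p$ receives an offer from $p$ with probability $x_p=\min\{1,(b_p-r+1)^+\}$. Her choice set is $C=\{p:e_p\le x_p\}$, where each $e_p$ is uniform on $[0,1]$ and the draws are independent of the state and the signals. Under the \textbf{single lottery}, all $e_p$ equal one draw $e$. Under \textbf{independent lotteries}, they are independent.

Ho (2025) uses independent lotteries in the main text and the single lottery, in the form of ``student points,'' in the proofs. The two differ when a student is marginal at several programs, so each result below says which one it covers.

A student chooses the offer with the highest posterior expected payoff. I assume that she is never indifferent between two programs at a posterior of a signal under consideration.\footnote{Ho also excludes indifference at the prior and in each state. Every counterexample below survives a small perturbation of payoffs, so this makes no difference.} A cutoff \emph{clears the market} if expected enrollment at each $p$ is at most $M_p$, with equality when $b_p<t$. Such a cutoff exists for every signal profile (Ho, 2025, Proposition 4.1). The proof uses only continuity and monotonicity of demand, which hold under both lotteries. At such a cutoff the outside option is offered to everyone.

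\section{Matching with Common Priority}

Suppose that every program ranks $s_1$ first, $s_2$ second, and so on. This section describes the problem faced by one student and defines the comparisons of interest.

\subsection{Residual Capacity}

Fix a student and a market-clearing cutoff. Her \emph{residual capacity} $c_p$ is $M_p$ minus the expected enrollment at $p$ of the students above her. Let $y_p(x)$ be the probability that she chooses $p$ when her offer probabilities are $x$.

\begin{lemma}\label{lem:reduce}
Under either lottery, her offer probabilities solve
\begin{equation}\label{eq:clear}
y_p(x)\le c_p\ \text{ for all } p,\qquad\text{with equality if }x_p<1 .
\end{equation}
All solutions of \eqref{eq:clear} give the same demand $y$ and the same expected utility. Hence $c$ does not depend on her own signal or on which cutoff clears the market. Conversely, any values $c_p\in(0,1]$ for the programs other than the outside option arise in some common-priority market.
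\end{lemma}

Two consequences are used repeatedly. First, if $x$ solves \eqref{eq:clear} and $y'\le c$ is any probability vector, then
\begin{equation}\label{eq:cover}
\Pr(C\cap A\ne\emptyset)\ \ge\ \sum_{p\in A}y'_p\qquad\text{for all }A\subseteq P .
\end{equation}
This is immediate if $x_p=1$ for some $p\in A$. Otherwise she chooses from $A$ with probability $\sum_{p\in A}c_p$, which requires an offer from $A$.

Second, suppose that there is one program with payoff $v$ and residual capacity $c$, and that the outside option pays zero. If $0<c\le\Pr(v(\mu)>0)$, her expected utility is
\begin{equation}\label{eq:one}
c\;\E\,[\,v(\mu)\mid v(\mu)>0\,].
\end{equation}

\subsection{Dominance}

\begin{definition}
A signal $\pi$ \textbf{dominates} $\pi'$ if, in every common-priority market on $(\Omega,\psi)$, every student has weakly higher expected utility with $\pi$ than with $\pi'$, the other students' signals being fixed.
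\end{definition}

Someone who provides a student with $\pi$ rarely controls everything that she learns. A campus visit may also tell her how much the decision matters to her. To allow for this, call a finite state space $\Omega\times\Theta$ an \emph{extension} if its prior has marginal $\psi$. A signal on $\Omega$ is also a signal on the extension.

\begin{definition}
A signal $\pi$ \textbf{robustly dominates} $\pi'$ if, on every extension, every signal at least as informative as $\pi$ dominates $\pi'$.
\end{definition}

Robust dominance implies dominance. If choice sets were fixed, both would coincide with Blackwell's order.

\subsection{An Example}

There are three equally likely states and two students. Program $p_1$ has one seat, and the outside option $p_2$ pays zero. The payoffs from $p_1$ are as follows.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\omega_1$ & $\omega_2$ & $\omega_3$\\ \hline
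$s_1$ & $-1$ & $1$ & $1$\\ \hline
$s_2$ & $9$ & $1$ & $-3$\\ \hline
\end{tabular}
\end{center}

Under full disclosure, $s_1$ leaves residual capacity $1/3$. Student $s_2$ wants $p_1$ in two states, so she is offered it with probability $1/2$ and obtains $5/3$. Now let both students observe only the partition $\{\omega_1\},\{\omega_2,\omega_3\}$. Nothing changes for $s_1$. Student $s_2$ wants $p_1$ only in $\omega_1$, so she is offered it for sure and obtains $3$.

Full disclosure is thus Pareto dominated under common priority, with either lottery. This contradicts Proposition 5.1 of Ho (2025). The proof of that proposition takes a fully informed student to receive the best state-contingent allocation of her residual capacity. A cutoff cannot always deliver that allocation, because her offers do not depend on the state.

\section{Main Result}

This section characterizes robust dominance and then determines how much noise guarantees it.

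\subsection{Shrinking Menus}

\begin{proposition}\label{prop:main}
Under the single lottery, the following are equivalent for any two signals $\pi$ and $\pi'$.
\begin{enumerate}
\item[(i)] $\pi$ robustly dominates $\pi'$.
\item[(ii)] Take any list $u_1,\dots,u_n\in\mathbb R^\Omega$ and any rule that assigns an optimal index to each realization of $\pi'$. If the rule selects $a$ with probability $w_a$, then
\begin{equation}\label{eq:shrink}
\sum_{a=1}^n w_a\,V_\pi(\{a,\dots,n\})\ \ge\ V_{\pi'}(\{1,\dots,n\}).
\end{equation}
\item[(iii)] Take any numbering $1,\dots,m$ of the realizations of $\pi'$, with probabilities $w_1,\dots,w_m$. There are a stochastic kernel $Z(j|i)$ and numbers $\lambda_{jl}\ge0$ such that
\begin{align}
\sum_{l\le j}Z(l|i)&\le\sum_{l\le j}w_l&&\text{for all }i,j,\label{eq:prefix}\\
\sum_i\pi(i|\omega)Z(j|i)&=\pi'(j|\omega)+\sum_{l\ne j}\big[\lambda_{jl}\pi'(j|\omega)-\lambda_{lj}\pi'(l|\omega)\big]&&\text{for all }j,\omega.\label{eq:flow}
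\end{align}
\end{enumerate}
\end{proposition}

Condition (ii) no longer refers to cutoffs or capacities. The reason is that a program can ration the student only if she fills it. By \eqref{eq:cover}, her offers therefore cannot disappear, as her lottery number rises, faster than her demand under $\pi'$ would use them up. The order in which they disappear is unrestricted. Any order can be produced by adding a likely event in which she has a slight preference for the programs in that order.

For the list $(v,0)$, condition (ii) reads
\[
\E\,[v(\mu)^+]\ \ge\ \E\,[\,v(\nu)\mid v(\nu)>0\,].
\]
Blackwell's order has $\E[v(\nu)^+]$ on the right. Thus the unconditional value of an option under the better signal must cover its conditional value under the worse one.

\subsection{The Golden Ratio}

\begin{proposition}\label{prop:golden}
Let $\varphi=(1+\sqrt5)/2$.
\begin{enumerate}
\item[(a)] Under the single lottery, every signal robustly dominates each of its $\varphi$-noisy garblings.
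\item[(b)] Under independent lotteries, every signal robustly dominates each of its $\frac{10}{9}$-noisy garblings.
\item[(c)] For every $R>\varphi$, there is a common-priority market with two students, two programs and three states in which, under either lottery, an $R$-noisy garbling of one student's signal Pareto improves on full disclosure.
\end{enumerate}
\end{proposition}

Part (a) is proved by solving the system in (iii) explicitly. The kernel $Z$ removes from $T$ the part of each output probability that does not depend on the input. One estimate verifies \eqref{eq:prefix} when the cumulative mass removed is at most $2-R$, and another when it is at least $1-1/R$. The two ranges meet at $R=\varphi$. In part (c), the garbling raises the conditional mean in \eqref{eq:one} from about $R$ to about $R^2-1$. Part (b) needs a separate argument, given in Appendix A.

\subsection{Discussion}

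Dominance concerns one student, but it also restricts Pareto comparisons.

\begin{cor}\label{cor:pareto}
Fix either lottery and a common-priority market. Suppose that $\pi_k$ dominates $\pi'_k$ for every $k$. If the profiles $(\pi_k)$ and $(\pi'_k)$ give different utilities, then the highest-ranked student whose utility differs is better off under $(\pi_k)$.
\end{cor}

This recovers part of the efficiency of full disclosure. Under common priority and the single lottery, it cannot be Pareto improved by applying $\varphi$-noisy garblings to any set of students. By Proposition \ref{prop:golden}(c), the constant cannot be raised.

The single-lottery results also apply to random serial dictatorship with a continuum of ex-ante identical students whose states are independent. Read $e$ as a position in the queue, $\tau$ as the population distribution of beliefs, and $c$ as seats per student. Then \eqref{eq:clear} is market clearing and expected utility is average welfare. Applying a $\varphi$-noisy garbling to the signal that everyone uses therefore never raises average welfare.

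\section{When Information Can Hurt}

The necessity argument for Proposition \ref{prop:main} uses information beyond $\pi$. This section shows that a margin is needed even when the student observes exactly $\pi$.

\subsection{Small Improvements}

\begin{proposition}\label{prop:gap}
Under the single lottery, suppose that $\pi$ dominates $\pi'$ and is not equivalent to it. Let $v,d\in\mathbb R^\Omega$ satisfy $d(\mu)\ge\max\{v(\mu),0\}$ at every posterior of $\pi$, and suppose that $\Pr(v(\nu)>0)>0$. Then
\[
\E\,[\,v(\nu)\mid v(\nu)>0\,]\ \le\ d(\psi).
\]
\end{proposition}

The proof uses two scarce programs, whose payoffs are built from $v$ and $d$. Under $\pi$, one extreme posterior prefers the first program and all others prefer the second, so both run out at the same lottery number. Under $\pi'$, the second runs out earlier. The first then goes only to posteriors that prefer it to the outside option.

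\begin{cor}\label{cor:lumps}
Assume the single lottery.
\begin{enumerate}
\item[(a)] If $\pi'$ is informative, there is $\gamma>0$ such that every inequivalent signal that dominates $\pi'$ has a posterior at distance at least $\gamma$ from the convex hull of the posteriors of $\pi'$.
\item[(b)] If some realization of $\pi'$ rules out some state, then only equivalent signals dominate $\pi'$.
\end{enumerate}
\end{cor}

Every signal dominates no information, by the case $R=1$ of Proposition \ref{prop:golden}. Part (b) says that this is the only comparison between distinct partitions that survives rationing.

\subsection{Binary Garblings}

The next result applies when the posteriors of $\pi$ are affinely independent, as they are for full disclosure, for partitions, and for binary signals.

\begin{proposition}\label{prop:binary}
Assume the single lottery. Let $\pi$ have affinely independent posteriors. Let $\pi'$ be an inequivalent garbling of $\pi$, with kernel $T$ and two realizations of probabilities $w_1,w_2$. Then dominance and robust dominance of $\pi'$ by $\pi$ are both equivalent to
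\begin{equation}\label{eq:binary}
\min_iT(j|i)\ \ge\ w_j\max_iT(j|i)\qquad\text{for }j=1,2 .
\end{equation}
\end{proposition}

For example, take two equally likely states and symmetric signals that are correct with probabilities $\frac12+a$ and $\frac12+a'$, where $0<a'<a\le\frac12$. The entries of $T$ are $(1\pm a'/a)/2$, so \eqref{eq:binary} becomes $a\ge3a'$. The more accurate signal is better in every common-priority market exactly when it at least triples the advantage over a coin toss.

\subsection{Heterogeneous Priorities}

Without common priority, nothing is left of the order.

\begin{proposition}\label{prop:hetero}
Let $\pi$ and $\pi'$ be any inequivalent signals. There is a market with three students and three programs in which one student is strictly better off with $\pi'$ than with $\pi$, under either lottery and at all market-clearing cutoffs.
\end{proposition}

This includes the case where $\pi$ is full disclosure and $\pi'$ is no information. The construction uses a rejection chain that returns to the student who started it, as in Section 5.2 of Ho (2025).

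\section{Concluding Remark}

Under common priority, a sufficiently large gain in information never harms the student who receives it, whereas a small gain can. With a single lottery, the shrinking-menu condition says exactly how large the gain must be if the guarantee is to survive further learning.

Two questions are not settled here. For dominance without robustness, Propositions \ref{prop:main} and \ref{prop:gap} give a sufficient and a necessary condition, and Proposition \ref{prop:binary} gives a class in which they coincide. I do not have a characterization for all pairs of signals. For independent lotteries, I do not know whether $10/9$ can be raised to $\varphi$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Artemov, G., \& Pan, S. (2026). Priority transparency, admission chances, and information acquisition in school choice. arXiv:2608.20698.

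Azevedo, E. M., \& Leshno, J. D. (2016). A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124, 1235--1268.

Bade, S. (2015). Serial dictatorship: The unique optimal allocation rule when information is endogenous. \emph{Theoretical Economics}, 10, 385--410.

Bergemann, D., \& Morris, S. (2016). Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11, 487--522.

Blackwell, D. (1953). Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 265--272.

Bogomolnaia, A., \& Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100, 295--328.

Brooks, B., Frankel, A., \& Kamenica, E. (2024). Comparisons of signals. \emph{American Economic Review}, 114, 2981--3006.

Bulow, J., \& Klemperer, P. (2012). Regulated prices, rent seeking, and consumer surplus. \emph{Journal of Political Economy}, 120, 160--186.

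Che, Y.-K., \& Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78, 1625--1672.

Dasgupta, S. (2022). Information design in matching markets. Working paper.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

Escobar, J. F., \& Montes, A. (2025). Congestion and information design in matching markets. Working paper.

Harless, P., \& Manjunath, V. (2018). Learning matters: Reappraising object allocation rules when agents strategically investigate. \emph{International Economic Review}, 59, 557--592.

Hirshleifer, J. (1971). The private and social value of information and the reward to inventive activity. \emph{American Economic Review}, 61, 561--574.

Ho, Y.-T. (2025). Matching under preference uncertainty: Random allocation, informativeness, and welfare. arXiv:2511.09988.

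Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., \& Smith, A. (2011). What can we learn privately? \emph{SIAM Journal on Computing}, 40, 793--826.

Lehrer, E., Rosenberg, D., \& Shmaya, E. (2010). Signaling and mediation in games with common interests. \emph{Games and Economic Behavior}, 68, 670--682.

Naghizadeh, P., \& Wang, J. (2026). The double-edged sword of information: Revealed versus hidden lotteries in school choice. arXiv:2609.34074.

Noda, S. (2022). Strategic experimentation with random serial dictatorship. \emph{Games and Economic Behavior}, 133, 115--125.

P\k{e}ski, M. (2008). Comparison of information structures in zero-sum games. \emph{Games and Economic Behavior}, 62, 732--735.
\par\endgroup

\appendix

\section{Independent Lotteries}

This appendix proves Proposition \ref{prop:golden}(b). Let $\pi'$ be an $R$-noisy garbling of $\pi$, and let $\pi''$ be at least as informative as $\pi$ on some extension. Fix a student. Let $x$ and $x'$ solve \eqref{eq:clear} under $\pi''$ and $\pi'$, with utilities $U''$ and $U'$. Let $y$ be her demand under $\pi'$, let $y(A)=\sum_{p\in A}y_p$, and let $Q=\{p:y_p>0\}$.

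Let $f_p(i)$ be her expected payoff from $p$ given the realization $i$ of $\pi$. Generate $j$ from $i$ by $T$, and write $\E_j$ for expectation given $j$. Her expected payoff from $p$ given $j$ is $\E_jf_p$. The density of $i$ given $j$, relative to its unconditional distribution, takes values in $[\rho,R\rho]$ for some $\rho\in(0,1]$ depending on $j$. Hence, for any function $f$ of $i$,
\begin{equation}\label{eq:F1}
\E_jf\le0\quad\Longrightarrow\quad\E f^+\le R\,\E f^- .
\end{equation}
Similarly, $\E_jf\ge0$ implies $\E_jf\le R\,\E f^+-\E f^-$, and $\E_{j'}f\le0$ implies $-\E_{j'}f\le R\,\E f^--\E f^+$. Adding these and using \eqref{eq:F1} gives
\begin{equation}\label{eq:F2}
\E_jf\ge0\ge\E_{j'}f\quad\Longrightarrow\quad\E_jf-\E_{j'}f\le(R^2-1)\,\E f^- .
\end{equation}

\paragraph{Step 1: a lower bound on $U''$.}
Given a numbering $1,\dots,n$ of $Q$, put $Y_a=y_a+\dots+y_n$ and $h_a=y_a/Y_a$. Let $H$ contain each $a$ independently with probability $h_a$. I claim that, for some numbering,
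\begin{equation}\label{eq:H}
U''\ge\E\max_{a\in H}f_a(i).
\end{equation}

By \eqref{eq:cover}, $1-\prod_{p\in A}(1-x_p)\ge y(A)$ for all $A\subseteq Q$. Taking $A=Q$ shows that some program in $Q$ is offered for sure. Number it $n$. For $p\in Q_0=Q\setminus\{n\}$, put $\Lambda_p=\min\{-\log(1-x_p),-\log y_n\}$. Since $1-y(A)\ge y_n$ for $A\subseteq Q_0$,
\[
\sum_{p\in A}\Lambda_p\ \ge\ F(A):=-\log(1-y(A))\qquad\text{for all }A\subseteq Q_0 .
\]
The function $F$ is supermodular and $F(\emptyset)=0$. For such a function, any vector satisfying these inequalities is coordinatewise at least a convex combination of marginal vectors (Edmonds, 1970). Here the marginal vector of a numbering of $Q_0$ has entries
\[
F(\{1,\dots,a\})-F(\{1,\dots,a-1\})=-\log(1-h_a).
\]
Ignoring information beyond $\pi$, discarding offers outside $Q$, and lowering offer probabilities can only reduce her utility. Thus
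\[
U''\ \ge\ \E\bigg[f_n(i)+\int_{f_n(i)}^\infty\Big(1-\exp\Big(-\sum_{p\in Q_0:\,f_p(i)>z}\Lambda_p\Big)\Big)\,dz\bigg].
\]
The right side is nondecreasing and concave in $\Lambda$, so it is at least its value at some marginal vector. This proves \eqref{eq:H}.

Fix that numbering. The smallest element of $H\cap\{a,\dots,n\}$ equals $r$ with probability $y_r/Y_a$. Define
\[
g(a,r)=\E(f_r-f_a)^+,\qquad D_a=\E\max_{r\in H,\,r>a}(f_r-f_a)^+,\qquad G=\sum_ay_aD_a,
\]
where an empty maximum is zero. Then $D_a\ge\E\max_{r\in H,\,r>a}g(a,r)$. Conditioning \eqref{eq:H} on the smallest element of $H$ gives
\begin{equation}\label{eq:lower}
U''\ge\sum_ay_a\E f_a+G .
\end{equation}

\paragraph{Step 2: an upper bound on $U'$.}
Draw one choice set $C'$ from $x'$ and two independent realizations $j,j'$ of $\pi'$. Let $a$ and $a'$ be the corresponding choices from $C'$. Since $j'$ is independent of $a$, we have $\E[\E_{j'}f_a]=\sum_ry_r\E f_r$. By symmetry between $(j,a)$ and $(j',a')$, and then by \eqref{eq:F2},
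\begin{equation}\label{eq:upper}
U'-\sum_ry_r\E f_r=\E\big[(\E_j-\E_{j'})(f_a-f_{a'});\ a<a'\big]\le(R^2-1)\,\E\,[\,g(a,a');\ a<a'\,].
\end{equation}

\paragraph{Step 3: comparing the bounds.}
Call $r\in Q$ \emph{light} if $x'_r\le2h_r$, and \emph{heavy} otherwise.

Given $j$ and $a$, the programs that $j$ prefers to $a$ are absent from $C'$, and those ranked below $a$ are still offered independently with probabilities $x'$. Therefore
\[
\E\,[\,g(a,a');\ a<a',\ a'\text{ light}\,]\ \le\ \sum_ay_a\,\E\max_{r\in C',\ r>a,\ r\text{ light}}g(a,r)\ \le\ 2G .
\]
For the last inequality, keep each light element of $C'$ independently with probability $1/2$. The maximizer survives with probability $1/2$, and the surviving set is stochastically contained in $H$.

Now fix $a<a'$ with $a'$ heavy. Let $B$ be the set of programs in $Q$ that every realization of $\pi'$ ranks below $a'$. The student chooses from $B$ only if she has no offer that she prefers to $a'$. By independence, that event has probability $y_{a'}/x'_{a'}<Y_{a'}/2$. So $y(B)<Y_{a'}/2$, and the smallest element $r$ of $H\cap\{a',\dots,n\}$ lies outside $B$ with probability above $1/2$. For $r\notin B$, \eqref{eq:F1} gives $g(r,a')\le R\,g(a',r)$, and hence
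\[
g(a,a')\le g(a,r)+g(r,a')\le g(a,r)+R\,g(a',r).
\]
Taking expectations over $H$ yields $\frac12g(a,a')\le D_a+RD_{a'}\le R(D_a+D_{a'})$. By symmetry, $\E[D_a+D_{a'};\,a<a']\le G$. Thus heavy programs contribute at most $2RG$ to the last expectation in \eqref{eq:upper}.

The right side of \eqref{eq:upper} is therefore at most $2(R+1)(R^2-1)G$. At $R=10/9$ the coefficient is $722/729<1$, so \eqref{eq:lower} gives $U''\ge U'$. \qed

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:reduce}}

The capacity constraint gives $y_p(x)\le c_p$. If $x_p<1$, then $b_p<t$ and no lower-ranked student is offered $p$, so equality holds.

Let $x$ and $\tilde x$ solve \eqref{eq:clear}, and let $\hat x$ be their coordinatewise minimum. Fix $p$ with, say, $x_p\le\tilde x_p$. Removing competing offers raises demand, so $y_p(\hat x)\ge y_p(x)$. If $x_p=\tilde x_p$, the same argument gives $y_p(\hat x)\ge y_p(\tilde x)$. If $x_p<\tilde x_p$, then $y_p(x)=c_p\ge y_p(\tilde x)$. Hence $y(\hat x)$ is at least both $y(x)$ and $y(\tilde x)$. All three are probability vectors, so they are equal.

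Next move from $\hat x$ to $x$, holding the lottery draws and the signal realization fixed. Since demand is unchanged, a program that she leaves with positive probability is also one to which she switches with positive probability. I show that switches have probability zero. Suppose otherwise.

Under the single lottery, among the programs to which she switches take one, $p$, with the largest $\hat x_p$. A switch from $q$ to $p$ requires $\hat x_p<e\le\hat x_q$. She also switches to $q$ with positive probability, which contradicts the choice of $p$.

Under independent lotteries, suppose that she switches to $p$ after some realization. Then $\hat x_p<x_p$, and after that realization she prefers $p$ to every $q$ with $\hat x_q=1$. With positive probability only these programs are offered under $\hat x$, while $p$ is offered under $x$. She then leaves such a program $q$. But she never switches to $q$, a contradiction.

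So $x$ and $\hat x$ give the same utility, and likewise $\tilde x$ and $\hat x$. Induction down the priority order shows that $c$ depends only on the higher-ranked students.

For the converse, give one seat to each program other than the outside option. For each $p$ with $c_p<1$, add a higher-ranked student with an informative binary signal whose first realization has probability $1-c_p$. Choose her payoffs so that $p$ is best after the first realization and the outside option is best after the second. By \eqref{eq:clear} and induction, each added student is offered her program for sure and leaves exactly $c_p$ of it. \qed

\subsection{Proof of Proposition \ref{prop:main}}

Let (ii$'$) be the special case of (ii) in which the realizations of $\pi'$ are numbered $1,\dots,m$ in any way, $n=m$, and the rule assigns index $j$ to realization $j$.

\paragraph{(ii$'$) implies (ii).}
Given a list and a rule $j\mapsto a(j)$, number the realizations so that $a(j)$ is nondecreasing. Apply (ii$'$) to $u_{a(1)},\dots,u_{a(m)}$. The right side of \eqref{eq:shrink} is unchanged, and $\{a(j),\dots,a(m)\}\subseteq\{a(j),a(j)+1,\dots,n\}$.

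\paragraph{(ii) implies (i).}
Fix an extension, a signal $\pi''$ at least as informative as $\pi$, a market and a student. The values $V_\pi$ and $V_{\pi'}$ depend only on expected payoffs given $\omega$, so (ii) applies to them. By Lemma \ref{lem:reduce}, she faces the same $c$ under $\pi''$ and $\pi'$. Let $x$ solve \eqref{eq:clear} under $\pi''$, and let $y'$ be her demand under $\pi'$. Number the programs so that $x_1\le\dots\le x_n$.

By \eqref{eq:cover}, $x_a\ge y'_1+\dots+y'_a$. Hence, when $e$ lies between $y'_1+\dots+y'_{a-1}$ and $y'_1+\dots+y'_a$, her choice set under $\pi''$ contains $\{a,\dots,n\}$. Since $V_{\pi''}\ge V_\pi$, her utility under $\pi''$ is at least
\[
\sum_ay'_a\,V_\pi(\{a,\dots,n\}).
\]
Let $C'(e)$ be her choice set under $\pi'$, and let $w_a(e)$ be the probability that she chooses $a$ from it. Applying (ii) to the sublist $C'(e)$ gives
\[
\sum_aw_a(e)V_\pi(\{a,\dots,n\})\ \ge\sum_{a\in C'(e)}w_a(e)V_\pi\big(\{a,\dots,n\}\cap C'(e)\big)\ \ge\ V_{\pi'}(C'(e)).
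\]
Integrate over $e$. Since $\int_0^1w_a(e)\,de=y'_a$, the left side becomes the lower bound above. The right side becomes her utility under $\pi'$.

\paragraph{(i) implies (ii$'$).}
Suppose that (ii$'$) fails at $u_1,\dots,u_m$. Let $\nu^j$ be the posterior after $j$. Add to $u_j$ a small positive multiple of the vector $\omega\mapsto2\nu^j(\omega)-\|\nu^j\|^2$, using the same multiple for all $j$. This raises $(u_j-u_l)(\nu^j)$ in proportion to $\|\nu^j-\nu^l\|^2$, so $j$ becomes uniquely optimal at $\nu^j$. A further small perturbation removes all ties at posteriors of $\pi$ and $\pi'$. By continuity, \eqref{eq:shrink} still fails.

Let $\theta\in\{0,1\}$ be independent of $\omega$, with $\Pr(\theta=1)=\varepsilon$. Program $j$ pays $u_j(\omega)/\varepsilon$ if $\theta=1$, and $-\varepsilon j$ if $\theta=0$. Program $m$ is the outside option, and $c_j=w_j$ for $j<m$. Let $\pi''$ reveal $\theta$ together with the realization of $\pi$.

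Under $\pi'$, program $j$ is worth $u_j(\nu)-\varepsilon(1-\varepsilon)j$. For small $\varepsilon$ it is the favorite after realization $j$, so $x=(1,\dots,1)$ solves \eqref{eq:clear}. Her utility tends to $V_{\pi'}(\{1,\dots,m\})$ as $\varepsilon\to0$.

Let $x^\varepsilon$ solve \eqref{eq:clear} under $\pi''$, and let $x$ be a limit point as $\varepsilon\to0$. When $\theta=0$ she takes the offer with the smallest index. Her demand for $j$ is therefore within $\varepsilon$ of $(x^\varepsilon_j-\max_{l<j}x^\varepsilon_l)^+$, with an empty maximum equal to zero. In the limit, for $j<m$,
\[
\big(x_j-\max_{l<j}x_l\big)^+\le w_j,\qquad\text{with equality if }x_j<1 .
\]
Suppose that $x_l=w_1+\dots+w_l$ for all $l<j$. The inequality gives $x_j\le w_1+\dots+w_j<1$, and the equality then gives $x_j=w_1+\dots+w_j$. So this formula holds for all $j<m$, and $x_m=1$.

Her utility under $\pi''$ is $\int_0^1V_\pi(\{j:e\le x_j^\varepsilon\})\,de+O(\varepsilon)$. This tends to the left side of \eqref{eq:shrink}. For small $\varepsilon$, then, $\pi''$ does not dominate $\pi'$.

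\paragraph{(ii$'$) is equivalent to (iii).}
Fix a numbering. For an array $X(j|\omega)$, put
\[
\langle u,X\rangle=\sum_{j,\omega}\psi(\omega)u_j(\omega)X(j|\omega).
\]
Let $\mathcal X$ be the polytope of arrays $\sum_i\pi(i|\omega)Z(j|i)$ with $Z$ satisfying \eqref{eq:prefix}. A distribution satisfies \eqref{eq:prefix} exactly when it is obtained from $w$ by moving each mass $w_j$ to indices at least $j$. So $\max_{X\in\mathcal X}\langle u,X\rangle$ is the left side of \eqref{eq:shrink}.

For $l\neq j$, let $N^{jl}$ be the array with row $j$ equal to $\pi'(j|\cdot)$, row $l$ equal to $-\pi'(j|\cdot)$, and other rows zero. Let $\mathcal N$ be the convex cone that these arrays generate. The rule $j\mapsto j$ is optimal exactly when $\langle u,N^{jl}\rangle\ge0$ for all $j\ne l$. In that case the right side of \eqref{eq:shrink} is $\langle u,\pi'\rangle$. For any other $u$, the supremum of $\langle u,\cdot\rangle$ over $\mathcal X-\mathcal N$ is infinite.

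Thus (ii$'$) says that $\langle u,\pi'\rangle\le\sup_{X\in\mathcal X-\mathcal N}\langle u,X\rangle$ for every $u$. The set $\mathcal X-\mathcal N$ is a polyhedron, so by separation this holds if and only if $\pi'\in\mathcal X-\mathcal N$. That is condition (iii). \qed

\subsection{Proof of Proposition \ref{prop:golden}(a) and (c)}

Let $\pi'$ be a garbling of $\pi$ with kernel $T$, and fix a numbering of its realizations. Put
\[
L_j=\sum_{l\le j}\min_iT(l|i),\qquad \bar T_j(i)=\sum_{l>j}T(l|i),\qquad \bar w_j=\sum_{l>j}w_l .
\]
Note that $\bar T_j(i)\le1-L_j$ and that $\bar w_j$ is an average of the numbers $\bar T_j(i)$.

\begin{lemma}\label{lem:cert}
The system \eqref{eq:prefix}--\eqref{eq:flow} has a solution if
\begin{equation}\label{eq:cert}
\bar T_j(i)\ge(1-L_j)\,\bar w_j\qquad\text{for all }i\text{ and }1\le j<m .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j<m$ we have $1-L_j\ge\bar w_j>0$. Put $\kappa_j=1/(1-L_j)$ and $\bar Z_j(i)=\kappa_j\bar T_j(i)$, and put $\bar Z_m(i)=0$. Then $\bar Z_0(i)=1$.

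In passing from $j-1$ to $j<m$, the denominator of $\bar T_{j-1}(i)/(1-L_{j-1})$ falls by $\min_{i'}T(j|i')$ and the numerator falls by at least as much. The ratio is at most one, so it does not increase. Hence $Z(j|i)=\bar Z_{j-1}(i)-\bar Z_j(i)$ is a stochastic kernel. Condition \eqref{eq:cert} says that $\bar Z_j(i)\ge\bar w_j$, which is \eqref{eq:prefix}.

Finally,
\[
Z(j|i)=\kappa_{j-1}T(j|i)-(\kappa_j-\kappa_{j-1})\sum_{l>j}T(l|i),
\]
where the last term is absent for $j=m$. Set $\lambda_{lj}=\kappa_j-\kappa_{j-1}\ge0$ for $l>j$, and $\lambda_{lj}=0$ for $l<j$. Then $\sum_{l\ne j}\lambda_{jl}=\kappa_{j-1}-1$. Multiplying the display by $\pi(i|\omega)$ and summing over $i$ gives \eqref{eq:flow}.
\end{proof}

\paragraph{Part (a).}
Let $T$ be $\varphi$-noisy. By Proposition \ref{prop:main}, it suffices to check \eqref{eq:cert} for every numbering. If $L_j\le2-\varphi$, then
\[
\bar T_j(i)\ge1-\varphi L_j\ge(1-L_j)^2\ge(1-L_j)\bar w_j .
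\]
If $L_j>2-\varphi$, then $1-L_j<\varphi-1=1/\varphi$, and
\[
\bar T_j(i)\ge\bar w_j/\varphi\ge(1-L_j)\bar w_j .
\]

\paragraph{Part (c).}
Since $R>\varphi$, there is a number $a$ with $1/(R-1)<a<R$. Let the states $\omega_1,\omega_2,\omega_3$ have probabilities $\varepsilon,\,1-2\varepsilon,\,\varepsilon$. Program $p_1$ has one seat and the outside option pays zero. Student $s_1$ is fully informed and wants $p_1$ except in $\omega_1$, so she leaves $c=\varepsilon$. Student $s_2$ has payoff $v=(a/\varepsilon,\ \varepsilon,\ -1/\varepsilon)$ from $p_1$.

By \eqref{eq:one}, full disclosure gives $s_2$ utility $\varepsilon(a+O(\varepsilon))$. Now give her a binary signal that reports ``yes'' with probability $R/(1+R)$ in $\omega_1$ and $1/(1+R)$ in the other states. This is an $R$-noisy garbling of full disclosure, and
\[
\Pr(\text{yes})=\frac1{1+R}+O(\varepsilon),\qquad
\E[v;\text{yes}]=\frac{aR-1}{1+R}+O(\varepsilon),\qquad
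\E[v;\text{no}]=\frac{a-R}{1+R}+O(\varepsilon).
\]
For small $\varepsilon$ she accepts only after ``yes,'' and \eqref{eq:one} gives utility $\varepsilon(aR-1+O(\varepsilon))$. This is larger, because $aR-1>a$. Student $s_1$ is unaffected. \qed

\subsection{Proof of Corollary \ref{cor:pareto}}

Suppose that $s_1,\dots,s_{k-1}$ have the same demands under the two profiles. Then $s_k$ faces the same residual capacities, so dominance and Lemma \ref{lem:reduce} imply that she is weakly better off under $(\pi_k)$.

If she is indifferent, her demands $y$ and $y'$ coincide. To see this, add a small constant $\eta$, of either sign, to her payoff from $p$ in every state. No choice changes, so the utility difference becomes $\eta(y_p-y'_p)$. Dominance in the perturbed market forces $y_p=y'_p$. The claim follows by induction on $k$. \qed

\subsection{Proof of Proposition \ref{prop:gap}}

Let $K$ be the convex hull of the posteriors of $\pi$, and let $W$ be the finite set of posteriors of either signal. The outside option pays zero throughout. A market with one other program and $c=1$ shows that
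\begin{equation}\label{eq:free}
\E[v(\mu)^+]\ge\E[v(\nu)^+]
\end{equation}
for all $v$ with no zero on $W$, and hence for all $v$. By separation, $W\subseteq K$. Since $\tau\ne\tau'$, the set $K$ is not a point.

Fix a vertex $\mu^*$ of $K$, and put $\alpha=\tau(\mu^*)\in(0,1)$ and $\beta=\tau'(\mu^*)$. Choose $f\in\mathbb R^\Omega$ that takes distinct values on $W$ and is maximized over $K$ only at $\mu^*$.

\paragraph{Step 1: $\alpha>\beta$.}
Among the points where $\tau$ and $\tau'$ differ, let $\xi$ have the largest value of $f$. Let $v=f-z$, with the constant $z$ just below $f(\xi)$. Then \eqref{eq:free} gives $\tau(\xi)>\tau'(\xi)$.

Suppose that $\xi\ne\mu^*$. The two distributions agree on the points above $\xi$, and these have positive mass. Since $\tau$ has more mass at the lowest positive value of $v$, the mean of $v$ given $v>0$ is strictly smaller under $\tau$. By \eqref{eq:one} with small $c$, this contradicts dominance. So $\xi=\mu^*$.

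\paragraph{Step 2: a test market.}
Call a pair $(v,d)$ \emph{adapted} to $\mu^*$ if $d>0$ and $v\ne0$ on $W$, $v(\mu^*)>d(\mu^*)$, and $v<d$ on $W\setminus\{\mu^*\}$. Consider two programs with payoffs $v$ and $d$ and residual capacities $\alpha\delta$ and $(1-\alpha)\delta$, where $\delta>0$ is small. Under $\pi$, offering both with probability $\delta$ solves \eqref{eq:clear}. Her utility is
\begin{equation}\label{eq:test}
\delta\big[d(\psi)+\alpha\,(v-d)(\mu^*)\big].
\end{equation}

\paragraph{Step 3: $\beta=0$.}
Suppose that $\beta>0$. Let $d$ be $f$ plus a constant that makes it positive on $K$. Choose $v$ with $v(\mu^*)>d(\mu^*)$ and $v<0$ on the rest of $W$. This pair is adapted. Under $\pi'$, the offer probabilities
\[
x_v=\frac{\alpha\delta}{\beta}\ >\ x_d=\frac{(1-\alpha)\delta}{1-\beta}
\]
solve \eqref{eq:clear}. Indeed, under the single lottery an offer of $d$ always comes with an offer of $v$, so she never takes $d$ at $\mu^*$.

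Put $g(z)=(d(\psi)-z\,d(\mu^*))/(1-z)$. Her utility under $\pi'$ is $\delta[\alpha v(\mu^*)+(1-\alpha)g(\beta)]$, and \eqref{eq:test} is the same expression with $g(\alpha)$. Because $d(\mu^*)>d(\psi)$, the function $g$ is strictly decreasing on $[0,1)$. This contradicts dominance. Hence no vertex of $K$ is a posterior of $\pi'$.

\paragraph{Step 4: adapted pairs.}
Let $(v,d)$ be adapted to a vertex $\mu^*$, with $w=\Pr(v(\nu)>0)>0$. By Step 3, every posterior of $\pi'$ ranks $d$ first. So $x_d=(1-\alpha)\delta$ and $x_v=x_d+\alpha\delta/w$ solve \eqref{eq:clear} under $\pi'$. Her utility is
\[
\delta\big[(1-\alpha)d(\psi)+\alpha\,\E[v(\nu)\mid v(\nu)>0]\big].
\]
Comparing this with \eqref{eq:test} gives
\begin{equation}\label{eq:adapted}
\E[v(\nu)\mid v(\nu)>0]\ \le\ d(\psi)+(v-d)(\mu^*).
\end{equation}

\paragraph{Step 5: general pairs.}
Suppose that $(v,d)$ satisfies the hypotheses of the proposition but violates its conclusion. Subtract a small constant from $v$ and add it to $d$. This does not change the event $v(\nu)>0$. It makes $v$ nonzero at the posteriors of $\pi'$, and it makes $d>\max\{v,0\}$ on $K$. Then perturb $v$ slightly so that it has no zero on $W$ and $v/d$ takes distinct values at the posteriors of $\pi$. The violation persists.

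Let $\mu^*$ maximize $v/d$ among those posteriors, and let $r$ be the maximum. Since $v$ is positive somewhere on $K$, we have $0<r<1$. The function $v-rd$ is nonpositive on $K$ and vanishes only at $\mu^*$, so $\mu^*$ is a vertex. For $r'$ slightly below $r$, the pair $(v,r'd)$ is adapted to it. Letting $r'\uparrow r$ in \eqref{eq:adapted} gives $\E[v(\nu)\mid v(\nu)>0]\le r\,d(\psi)<d(\psi)$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:lumps}}

Choose $v$ that is not constant on the posteriors of $\pi'$ and has minimum zero on them. Then $\gamma_0=\E[v(\nu)\mid v(\nu)>0]-v(\psi)$ is positive. Let $\pi$ be an inequivalent signal that dominates $\pi'$, and let $\eta$ be the largest value of $(-v(\mu))^+$ at its posteriors. Proposition \ref{prop:gap} with $d=v+\eta$ gives $\eta\ge\gamma_0$. Since $v\ge0$ on the convex hull of the posteriors of $\pi'$, part (a) follows.

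For part (b), let $v$ be the indicator of the state that is ruled out. Then $\eta=0$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:binary}}

With two realizations, $1-L_1=\max_iT(2|i)$. So \eqref{eq:cert} for the two numberings is exactly \eqref{eq:binary}. By Lemma \ref{lem:cert} and Proposition \ref{prop:main}, this implies robust dominance, and hence dominance.

Conversely, suppose that $\pi$ dominates $\pi'$. Affinely independent beliefs are linearly independent, so a payoff vector can take any prescribed values at the posteriors $\mu^i$ of $\pi$. Let $q_i$ be the probability of $i$. Let $T(2|\cdot)$ attain its minimum $T_-$ at $i_-$ and its maximum $T_+$ at $i_+$. The two posteriors of $\pi'$ differ, so $T_-<T_+$. Set
\[
v(\mu^{i_-})=T_+/q_{i_-},\qquad v(\mu^{i_+})=-T_-/q_{i_+},\qquad v(\mu^i)=0\ \text{ otherwise},
\]
and set $d(\mu^i)=v(\mu^i)^+$. Since $w_jv(\nu^j)=\sum_iq_iT(j|i)v(\mu^i)$, we have $v(\nu^2)=0$ and $v(\nu^1)=(T_+-T_-)/w_1$. Also $d(\psi)=T_+$. Proposition \ref{prop:gap} gives $T_+-T_-\le w_1T_+$, which is \eqref{eq:binary} for $j=2$. The case $j=1$ is symmetric. \qed

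\subsection{Proof of Proposition \ref{prop:hetero}}

Take a linear function with distinct values at the posteriors of the two signals. Its distributions under $\tau$ and $\tau'$ differ. Subtracting a constant, and changing sign if necessary, gives a vector $v$ with no zero at these posteriors and
\[
\alpha=\Pr(v(\mu)>0)\ >\ \beta=\Pr(v(\nu)>0).
\]
Fix $c\in(\beta,\alpha)$.

Programs $p$ and $q$ have one seat each, and the outside option pays zero. The priority is $s_1,s_3,s_2$ at $p$ and $s_1,s_2,s_3$ at $q$. As in Lemma \ref{lem:reduce}, let $s_1$ take $p$ with probability $1-c$ and the outside option otherwise. Student $s_3$ always ranks $q$ first and $p$ second. Student $s_2$ holds the signal being compared. Her payoff is $v$ from $q$ and a large constant $B$ from $p$.

Consider any market-clearing cutoff, and let $x$ be the probability that $s_2$ is offered $p$. She always accepts, so $x\le c<1$ and $p$ is full. She is offered $q$ for sure, since otherwise $q$ would ration her without being full. Let $z$ equal $\alpha$ or $\beta$ according to her signal. She takes $q$ with probability $z(1-x)$, so $s_3$ is denied $q$ with exactly that probability.

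If $x>0$, then $s_3$ is offered $p$ for sure, and clearing at $p$ requires $c=x+z(1-x)\ge z$. If $x=0$, then $s_3$ alone fills the residual capacity $c$, which requires $c\le z$. Hence $x=0$ under $\pi$, and $x=(c-\beta)/(1-\beta)>0$ under $\pi'$.

The utility of $s_2$ is therefore $\E[v(\mu)^+]$ under $\pi$, and at least $B(c-\beta)/(1-\beta)$ under $\pi'$. For large $B$ the second is greater. \qed

\end{document}
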